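\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Ls}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks
\title{Communication Complexity of Stochastic Convex Optimization\\ With and Without Average Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
On a single machine, average smoothness and the same-sample correction of STORM do not improve the worst-case rate of stochastic convex optimization. We show that they decide how well the problem parallelizes. Suppose that $M$ machines communicate $R$ times and each makes $K$ oracle calls per round. Under bounded variance alone, a linear speedup is known to require about $(MKR)^{1/4}$ rounds. When a sample can be queried twice, we determine the minimax error up to universal constants for every modulus of continuity of the gradient noise. Under average smoothness, $\Theta(M^{1/3})$ rounds are necessary and sufficient for long runs, independently of their length. When a sample can be queried only once and the noise is isotropic Gaussian, we find a different optimal rate, which corresponds to $M$ rounds up to logarithms. It is attained by proximal local SGD with outer Nesterov momentum.
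\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}
 \min_{x\in\R^d}F(x),
\end{equation}
where $F$ is convex and $L$-smooth and has a minimizer of norm at most $B$. The objective is accessed through an unbiased gradient estimator $g(x,\xi)$ of variance at most $\sigma^2$. The error of an output $\widehat x$ is $\E F(\widehat x)-F^*$.

Variance-reduced methods such as STORM \citep{cutkosky} evaluate one sample at two points. Their analysis uses \emph{average smoothness},
\begin{equation}
 \E_\xi\norm{g(x,\xi)-g(y,\xi)}^2\le\Ls^2\norm{x-y}^2.
 \label{eq:as}
\end{equation}
For nonconvex objectives, this improves the optimal rate from $T^{-1/4}$ to $T^{-1/3}$ \citep{arjevani}. For convex objectives, \citet{jiang} prove that STORM attains the optimal stochastic term $\sigma B/\sqrt T$ without \eqref{eq:as}, using a correction of weight only $1/(T+2)$. This raises the question of whether average smoothness and the second query have any value under convexity.

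We answer it by counting communication. Let $M$ machines work for $R$ rounds, with $K$ sequential oracle calls per machine and round, and put $T=KR$. Define
\begin{equation}
 \cE(\Gamma)=\frac{LB^2}{K^2R^2}
 +\min\Big\{\frac{\sigma B}{\sqrt{MKR}},\,LB^2\Big\}
 +\min\Big\{\frac{LB^2}{R^2},\,\Gamma\Big\}.
 \label{eq:rate}
\end{equation}
Under bounded variance alone, \citet{wbss} show that the minimax error is $\cE(\sigma B/\sqrt{KR})$, up to a factor $\log^2M$. Thus it is optimal either to give up local steps or to use only one machine. A \emph{linear speedup}, meaning error $O(\sigma B/\sqrt{MT})$, then needs about $(MT)^{1/4}$ rounds. They name smooth sample losses and repeated queries to a sample as ways around this barrier, and leave the resulting complexity open.

Our results all take the form \eqref{eq:rate}.
\begin{itemize}
\item \underline{With two queries per sample}, we determine the minimax error up to universal constants. If the noise has mean-square modulus of continuity $\omega$, then
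\[
 \Gamma=\frac{B\,\omega(B/R^{3/2})}{\sqrt{KR}}.
\]
Further reuse of samples does not help. Under average smoothness, a linear speedup takes $\Theta(\min\{M^{1/3},(MT)^{1/4}\})$ rounds.
\item \underline{With one query per sample}, the barrier already fails for additive isotropic Gaussian noise. For $K\ge(LB/\sigma)^2$ we prove $\Gamma=\sigma B/(\sqrt K R)$, with upper and lower bounds that differ by one logarithm. The lower bound shows that the second query is necessary for the $M^{1/3}$ result.
\end{itemize}
Table~\ref{tab} lists the main cases.

\begin{table}[t]
\caption{The term $\Gamma$ in the minimax error \eqref{eq:rate}. Each entry is capped at the value in the first row. The last column treats the problem constants as fixed, $M$ as large, and $T$ as at least a suitable power of $M$. The last row assumes $K\ge(LB/\sigma)^2$ and omits logarithms.}
\label{tab}
\centering
\begin{tabular}{llll}
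\toprule
Noise & Queries per sample & $\Gamma$ & Rounds for linear speedup\\
\midrule
Bounded variance & any & $\sigma B/\sqrt{KR}$ & $(MT)^{1/4}$\\
Modulus $Hr^\alpha$, $0<\alpha<1$ & $\ge2$ & $HB^{1+\alpha}/\sqrt{KR^{1+3\alpha}}$ & $M^{1/(3\alpha)}$\\
Average smoothness & $\ge2$ & $\Ls B^2/(\sqrt KR^2)$ & $M^{1/3}$\\
Isotropic Gaussian & $\ge2$ & $0$ & $O(1)$\\
Isotropic Gaussian & $1$ & $\sigma B/(\sqrt KR)$ & $M$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
\paragraph{Intermittent communication.}
The closest work is \citet{wbss}, which builds on the graph oracle model of \citet{graph}. Their lower bound applies to every guarantee that uses only smoothness and bounded variance, including those for accelerated local SGD \citep{fedac}. Assuming that $F$ is nearly quadratic is a known way to avoid it. We make no additional assumption on $F$.

\paragraph{Distributed variance reduction.}
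If every sample loss is convex and smooth, distributed SVRG and minibatch proximal methods need few rounds \citep{lee,wang,graph}. That assumption is stronger than \eqref{eq:as} and permits different rates. Another line of work assumes a uniform bound on the dissimilarity of local objectives \citep{as15,kovalev}, which \eqref{eq:as} does not provide. \citet{patel} give nearly optimal distributed methods for nonconvex objectives with a STORM-type oracle. To our knowledge, the convex minimax rate under \eqref{eq:as} was not known.

\paragraph{Origins of the techniques.}
Our two-query method combines the SVRG estimator \citep{svrg} with gradient sliding \citep{lan16,lanouyang}. Its lower bound modifies the smoothed maximum of \citet{nemirovski} and \citet{guzman}, and hides coordinates with Bernoulli variables as in \citet{arjevani} and \citet{wbss}. The one-query method uses a proximal term \citep{fedprox} and outer Nesterov momentum \citep{diloco}. Estimating the gradient of a local free energy by Langevin steps is the idea of Entropy-SGD \citep{entropy}. We analyze those steps with the Wasserstein argument of \citet{dmm}. What we add is that this structure prevents the accumulation of errors under acceleration \citep{dgn}, and that the resulting rate is optimal.

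\section{Assumptions}
Write $\zeta(x,\xi)=g(x,\xi)-\nabla F(x)$. Assumptions~\ref{a:f} and~\ref{a:g} are always in force.

\begin{assumption}[Smoothness and convexity]\label{a:f}
The function $F:\R^d\to\R$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer $x^*$ with $\norm{x^*}\le B$.
\end{assumption}

\begin{assumption}[Stochastic oracle]\label{a:g}
For all $x$, we have $\E_\xi\zeta(x,\xi)=0$ and $\E_\xi\norm{\zeta(x,\xi)}^2\le\sigma^2$. The map $g(\cdot,\xi)$ need not be a gradient field.
\end{assumption}

\begin{assumption}[Noise modulus]\label{a:w}
For all $x\ne y$,
\[
 \E_\xi\norm{\zeta(x,\xi)-\zeta(y,\xi)}^2\le\omega(\norm{x-y})^2,
\]
where $\omega:(0,\infty)\to[0,2\sigma]$ is nondecreasing and $\omega(r)/r$ is nonincreasing.
\end{assumption}
The two monotonicity conditions give, for all $r,r_0>0$,
\begin{equation}
 \omega(r_0)\min\{1,r/r_0\}\le\omega(r)\le\omega(r_0)\max\{1,r/r_0\}.
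 \label{eq:mod}
\end{equation}
Every oracle has the modulus $\omega\equiv2\sigma$. Average smoothness implies the modulus $\min\{\Ls r,2\sigma\}$. Conversely, this modulus implies \eqref{eq:as} with constant $\sqrt{L^2+\Ls^2}$. For $L\le\Ls$, the two conditions therefore agree up to a factor $\sqrt2$.

\begin{assumption}[Isotropic Gaussian noise]\label{a:gauss}
$g(x,\xi)=\nabla F(x)+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I/d)$.
\end{assumption}
This oracle is the gradient of the convex and $L$-smooth loss $F(x)+\ip\xi x$. It satisfies \eqref{eq:as} with $\Ls=L$, and it has modulus zero.

\paragraph{Algorithms.}
A call names a point $x$ and a sample $\xi$ from an infinite i.i.d.\ pool, and returns $g(x,\xi)$. Within a round, a machine sees only its own replies. All replies are shared at the end of the round, and the output is chosen after round $R$. Algorithms may be randomized, may query anywhere, and know the problem parameters. A \emph{one-query} algorithm uses a fresh sample in every call. A \emph{two-query} algorithm uses each sample in at most two consecutive calls. An \emph{unrestricted} algorithm may name any sample at any time. Upper bounds hold in every dimension, and lower bounds choose the dimension.

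We write $A_k=k(k+1)/2$ and $\theta_k=2/(k+1)$, so that $A_k\theta_k=k$ and $A_k(1-\theta_k)=A_{k-1}$. The letters $c_0$ and $C$ denote positive universal constants.

\section{Convergence with Two Queries per Sample}
\subsection{Upper Bound}
Let $S=\lfloor R/2\rfloor$, $n=\lfloor K/2\rfloor$, and $x_0=z_0=0$. Stage $s=1,\dots,S$ takes two rounds. Put
\[
 Q_s(u)=(1-\theta_s)x_{s-1}+\theta_su,\qquad y_s=Q_s(z_{s-1}).
\]
In the first round, the machines compute the average $\bar g_s$ of $MK$ stochastic gradients at $y_s$. In the second, one machine starts from $u_0=\bar u_0=z_{s-1}$ and performs, for $k=1,\dots,n$,
\begin{equation}
\begin{aligned}
 w_k&=(1-\theta_k)\bar u_{k-1}+\theta_ku_{k-1},&
 d_k&=\bar g_s+g(Q_s(w_k),\xi_k)-g(y_s,\xi_k),\\
 u_k&=z_{s-1}-\frac{s\sum_{j\le k}jd_j}{\Lambda(A_n+A_k)},&
 \bar u_k&=(1-\theta_k)\bar u_{k-1}+\theta_ku_k,
\end{aligned}
\label{eq:two}
\end{equation}
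with fresh samples $\xi_k$. The stage ends with $x_s=Q_s(\bar u_n)$ and $z_s=u_n$.

\begin{theorem}\label{t:two-up}
Let Assumption~\ref{a:w} hold and let $K,R\ge2$. Set
\[
 r_*=\frac B{R^{3/2}},\qquad
 \Lambda=\frac{96L}{K^2}+\frac{20\,\omega(r_*)}{r_*\sqrt K}+\frac{\sigma}{r_*\sqrt{MK}}.
\]
Then
\begin{equation}
 \E[F(x_S)-F^*]\le C\Big(\frac{LB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{MKR}}+\frac{B\,\omega(r_*)}{\sqrt{KR}}\Big).
 \label{eq:two-up}
\end{equation}
Consequently, some two-query algorithm has error at most $C\,\cE\big(B\omega(r_*)/\sqrt{KR}\big)$.
\end{theorem}

\paragraph{Remark.}
The last term is dominated by the second once $\omega(B/R^{3/2})\le\sigma/\sqrt M$. This condition does not involve $K$. Hence any modulus that vanishes at zero gives a linear speedup with a number of rounds that does not grow with $T$. Under average smoothness, it suffices that $R\ge M^{1/3}(\Ls B/\sigma)^{2/3}$.

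\citet{jiang} test STORM on a ten-dimensional oracle that has no finite average-smoothness constant. In an orthonormal basis, its noise coordinates are $\sqrt2\sin(2^Jx_i+\phi)$, with $\Pr(J=j)=2^{-j-1}$ and $\phi$ uniform. Moving a coordinate by $t$ changes the noise by at most $\sum_{j\ge0}2^{-j-1}\min\{4,4^jt^2\}\le4|t|$ in mean square. Thus $\omega(r)=O(\sqrt r)$, and $O(M^{2/3})$ rounds suffice for that oracle.

\paragraph{Core of the analysis.}
The anchor $y_s$ is an extrapolated point, and a local query differs from it by $\theta_s(w_k-z_{s-1})$. The potential controls the sum over stages of the squared movements of $w_k$ by $O(B^2)$. A typical movement is thus $B/\sqrt R$, and $\theta_s$ is of order $1/R$. The correction is therefore evaluated at distances of order $B/R^{3/2}$.

\subsection{Lower Bound}
\begin{theorem}\label{t:two-low}
Fix $L,B,\sigma>0$, a modulus $\omega$, and $M,K,R\ge1$. There is a dimension in which, for every unrestricted algorithm, some instance satisfying Assumption~\ref{a:w} gives
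\[
 \E[F(\widehat x)-F^*]\ge c_0\,\cE\Big(\frac{B\,\omega(B/R^{3/2})}{\sqrt{KR}}\Big).
\]
\end{theorem}

\paragraph{Remark.}
Theorems~\ref{t:two-up} and~\ref{t:two-low} match for all $M\ge1$ and $K,R\ge2$, with no logarithmic gap. Under average smoothness with $L\le\Ls$, the minimax error is of order
\[
 \frac{LB^2}{K^2R^2}+\min\Big\{\frac{\sigma B}{\sqrt{MKR}},LB^2\Big\}
 +\min\Big\{\frac{LB^2}{R^2},\frac{\sigma B}{\sqrt{KR}},\frac{\Ls B^2}{\sqrt KR^2}\Big\}.
\]

\paragraph{Core of the analysis.}
The hard function has $R+1$ levels. If each level held one hidden direction, the luckiest machine could pass several levels in a round. We give each level $2n$ directions, with $n$ of order $\log(4MR)$, and let its value depend on the largest $n$ coordinates. The next level stays invisible until more than half of the directions are known. A sample reveals each direction with probability $1/(4K)$, so with good probability no machine gets that far alone.

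\section{Convergence with One Query per Sample}
Without a second query, the noise cannot be cancelled. Under Assumption~\ref{a:gauss}, we instead show that its effect is almost exactly a fixed change of the objective.

\subsection{Upper Bound}
A \emph{local run} from a center $c$ starts at $x_0=c$ and performs
\begin{equation}
 x_k=x_{k-1}-\eta\big(g(x_{k-1},\xi_k)+\lambda(x_{k-1}-c)\big),\qquad k=1,\dots,K.
 \label{eq:local}
\end{equation}
Put $q=1-\eta\lambda$ and $\lambda_k=\lambda/(1-q^k)$. The \emph{report} of the run is the average of $\lambda_k(c-x_k)$ over $K/2<k\le K$.

Start from $y_0=z_0=0$. In round $s=1,\dots,R-1$, all machines run from $c_s$, and $\widehat G_s$ is the average of their reports:
\begin{equation}
 c_s=(1-\theta_s)y_{s-1}+\theta_sz_{s-1},\qquad
 y_s=c_s-\frac{\widehat G_s}\beta,\qquad
 z_s=z_{s-1}-\frac{s\,\widehat G_s}{4\beta}.
 \label{eq:outer}
\end{equation}
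In round $R$, one machine runs from $y_{R-1}$. The output $\widehat x$ is the average of its iterates $x_1,\dots,x_K$ with weights proportional to $q^{K-k}$.

\begin{theorem}\label{t:one-up}
Let Assumption~\ref{a:gauss} hold, with $K,R\ge2$ and $K\ge(LB/\sigma)^2$. Set
\[
 \ell=\log(KR),\qquad \eta=\frac B{\sigma\sqrt KR},\qquad
 \lambda=\frac{4\ell}{\eta K},\qquad \beta=2\lambda+\frac{\sigma R^{3/2}}{B\sqrt{MK}}.
\]
If $\lambda\le L$, then
\begin{equation}
 \E[F(\widehat x)-F^*]\le C\Big(\frac{\sigma B}{\sqrt{MKR}}+\frac{\ell\,\sigma B}{\sqrt KR}\Big).
 \label{eq:one-up}
\end{equation}
If $\lambda>L$, accelerated minibatch SGD satisfies the same bound. In both cases, some one-query algorithm has error at most $C\,\cE\big(\ell\sigma B/(\sqrt KR)\big)$.
\end{theorem}

\paragraph{Remark.}
The value of $\Gamma$ is smaller than under bounded variance by the factor $\sqrt R/\ell$. A linear speedup holds once $R\ge M\ell^2$. The bound is dimension-free and uses no higher-order smoothness.

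\paragraph{Core of the analysis.}
A local run solves a proximal problem to accuracy about $\eta\sigma^2$. Acceleration normally multiplies such an error by $R$, which leads back to $\sigma B/\sqrt{KR}$. With Gaussian noise, \eqref{eq:local} is a Langevin chain. Its mean report is an approximate subgradient of the free energy
\begin{equation}
 \Phi(c)=-\tau\log\int e^{-V_c(x)/\tau}dx,\qquad
 V_c(x)=F(x)+\frac\lambda2\norm{x-c}^2,\qquad \tau=\frac{\eta\sigma^2}{2d},
 \label{eq:free}
\end{equation}
and the additive error is only $O(\eta\sigma^2/R)$. We accelerate on $\Phi$ and pay for the difference between $\Phi$ and the Moreau envelope of $F$ once, at the end.

\subsection{Lower Bound}
\begin{theorem}\label{t:one-low}
Fix $L,B,\sigma>0$ and $M,K,R\ge1$. There is a dimension in which, for every one-query algorithm, some instance satisfying Assumption~\ref{a:gauss} gives
\[
 \E[F(\widehat x)-F^*]\ge c_0\,\cE\Big(\frac{\sigma B}{\sqrt KR}\Big).
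\]
\end{theorem}

\paragraph{Remark.}
The sample losses in this theorem are convex and $L$-smooth. For such losses, and hence under average smoothness, one-query algorithms need $\Omega(\min\{M,(MT)^{1/4}\})$ rounds for a linear speedup. The $M^{1/3}$ guarantee thus needs both the regularity of the noise and the second query.

\paragraph{Core of the analysis.}
Gaussian noise leaks a little about a hidden direction in every reply, and a large query can amplify a small correlation. We prevent this with a convex penalty on the component orthogonal to each hidden direction. Passing a level then requires constant correlation. Each of the $R+1$ levels has its own block of coordinates and receives an equal share of the variance. This sharing accounts for the additional factor $1/\sqrt R$.

\section{Conclusion}
For convex objectives, the regularity of the gradient noise leaves the sequential rate unchanged but determines the communication needed to attain it in parallel. With two queries per sample, the minimax error depends on the noise modulus at the single scale $B/R^{3/2}$. With one query, we identified the rate for isotropic Gaussian noise up to a logarithm, provided that $K\ge(LB/\sigma)^2$. We did not determine the one-query rate over all average-smooth oracles. For that class, $\Gamma$ lies between $\sigma B/(\sqrt KR)$ and $\sigma B/\sqrt{KR}$.

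\appendix
\section{Proof of Theorem~\ref{t:two-up}}\label{app:two-up}
Fix a stage $s$, and write $z=z_{s-1}$ and $\omega_*=\omega(r_*)$. The function $\psi(u)=A_sF(Q_s(u))$ is convex, has gradient $s\nabla F(Q_s(u))$, and is $2L$-smooth because $s\theta_s\le2$. We have $sd_k=\nabla\psi(w_k)+s(e+\delta_k)$, where
\[
 e=\bar g_s-\nabla F(y_s),\qquad \delta_k=\zeta(Q_s(w_k),\xi_k)-\zeta(y_s,\xi_k).
\]
The error $e$ is centered given the earlier stages, with $\E\norm e^2\le\sigma^2/(MK)$. Each $\delta_k$ is centered given everything that precedes $\xi_k$. All iterates have finite second moments by induction.

\emph{One local step.}
We have $\bar u_k-w_k=\theta_k(u_k-u_{k-1})$ and $A_k\theta_k^2\le2$. Smoothness at $w_k$, followed by convexity at $\bar u_{k-1}$ and $x^*$, gives
\begin{equation}
 A_k\psi(\bar u_k)\le A_{k-1}\psi(\bar u_{k-1})+k\psi(x^*)
 +k\ip{\nabla\psi(w_k)}{u_k-x^*}+2L\norm{u_k-u_{k-1}}^2.
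 \label{eq:step}
\end{equation}
Put $b_k=\Lambda(A_n+A_k)$. By \eqref{eq:two}, $u_k$ minimizes
\[
 u\mapsto ks\ip{d_k}u+\tfrac{k\Lambda}2\norm{u-z}^2+\tfrac{b_{k-1}}2\norm{u-u_{k-1}}^2,
\]
a quadratic with Hessian $b_kI$. Comparing its values at $u_k$ and $x^*$ yields
\begin{align*}
 ks\ip{d_k}{u_k-x^*}={}&\tfrac{k\Lambda}2\big(\norm{z-x^*}^2-\norm{u_k-z}^2\big)
 -\tfrac{b_{k-1}}2\norm{u_k-u_{k-1}}^2\\
 &+\tfrac{b_{k-1}}2\norm{u_{k-1}-x^*}^2-\tfrac{b_k}2\norm{u_k-x^*}^2.
\end{align*}
Young's inequality bounds the two error terms:
\begin{align*}
 -ks\ip{\delta_k}{u_k-x^*}&\le-ks\ip{\delta_k}{u_{k-1}-x^*}+\frac{k^2s^2\norm{\delta_k}^2}{b_0}+\frac{b_0}4\norm{u_k-u_{k-1}}^2,\\
 -ks\ip e{u_k-x^*}&\le-ks\ip e{z-x^*}+\frac{ks^2\norm e^2}\Lambda+\frac{k\Lambda}4\norm{u_k-z}^2.
\end{align*}
The first term on each right side has mean zero. Since $A_n\ge K^2/12$, we have $b_0\ge8L$, so the total coefficient of $\norm{u_k-u_{k-1}}^2$ is nonpositive.

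Substitute these bounds into \eqref{eq:step}, sum over $k$, and divide by $A_n$. With $b_n=2b_0=2\Lambda A_n$ and $U=A_n^{-1}\sum_kk\,\E\norm{u_k-z}^2$, this gives
\begin{equation}
\begin{aligned}
 \E[\psi(\bar u_n)-\psi(x^*)]\le{}&\Lambda\,\E\big[\norm{z-x^*}^2-\norm{u_n-x^*}^2\big]-\frac\Lambda4U\\
 &+\frac{s^2\sigma^2}{\Lambda MK}+\frac{s^2}{\Lambda A_n^2}\sum_{k=1}^nk^2\E\norm{\delta_k}^2.
\end{aligned}
\label{eq:stage}
\end{equation}

\emph{The local variance.}
The two query points differ by $\theta_s(w_k-z)$. By \eqref{eq:mod},
\[
 \E\norm{\delta_k}^2\le\omega_*^2\big(1+\theta_s^2\,\E\norm{w_k-z}^2/r_*^2\big).
\]
Also, $A_kw_k=\sum_{j<k}ju_j+ku_{k-1}$. Jensen's inequality, $u_0=z$, and $k\le2(k-1)$ for $k\ge2$ give $A_k\E\norm{w_k-z}^2\le3A_nU$. Now use $k^2\le2A_k$, $\sum_kk^2\le nA_n$, and $n/A_n\le4/K$. The last term of \eqref{eq:stage} is at most
\[
 \frac{4s^2\omega_*^2}{\Lambda K}+\frac{96\,\omega_*^2}{\Lambda Kr_*^2}U
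 \le\frac{4s^2\omega_*^2}{\Lambda K}+\frac\Lambda4U,
\]
by the choice of $\Lambda$. The terms containing $U$ cancel.

\emph{Summation over stages.}
We have $\psi(\bar u_n)=A_sF(x_s)$ and $\psi(x^*)\le A_{s-1}F(x_{s-1})+sF^*$. Hence the potential $A_s\E[F(x_s)-F^*]+\Lambda\E\norm{z_s-x^*}^2$ grows in stage $s$ by at most $s^2(\sigma^2/M+4\omega_*^2)/(\Lambda K)$. Since $\sum_ss^2\le SA_S$ and $R/3\le S\le R$,
\[
 \E[F(x_S)-F^*]\le\frac{18\Lambda B^2}{R^2}+\frac R\Lambda\Big(\frac{\sigma^2}{MK}+\frac{4\omega_*^2}K\Big).
\]
Substituting $\Lambda$ and using $B^2/(r_*R^2)=Rr_*=B/\sqrt R$ proves \eqref{eq:two-up}.

Accelerated SGD with $R$ steps and batch size $MK$ has error $O(LB^2/R^2+\sigma B/\sqrt{MKR})$ \citep{lan12}. The point $0$ has error at most $LB^2/2$. Choosing the method with the best of the three guarantees proves the last claim.\qed

\section{Tools for the Lower Bounds}
Both constructions use the smoothed hinge
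\[
 h(t)=0\quad(t\le-1),\qquad h(t)=(t+1)^2/4\quad(|t|\le1),\qquad h(t)=t\quad(t\ge1).
\]
It is convex, $0\le h'\le1$, $h'$ is $\frac12$-Lipschitz, and $t_+\le h(t)\le t_++\frac14$. We also need a version of the standard random-direction argument.

\begin{lemma}\label{l:dir}
Let $v$ be uniform on the unit sphere of $\R^m$. Let $w_1,\dots,w_k$, $k\ge0$, be copies of $v$ perturbed by independent centered isotropic Gaussian vectors, and let $\bar v$ be the projection of $v$ onto their span. Let $y_1,\dots,y_J$ be vectors such that $y_t$ is a function of $w_1,\dots,w_k$, of independent randomness, and of $\ip v{y_1},\dots,\ip v{y_{t-1}}$. If $m>k+J$, there is a random variable $Z\ge0$ with $\E Z\le J/(m-k)$ such that
\[
 \ip v{y_t}^2\le(\norm{\bar v}^2+Z)\norm{y_t}^2\quad\text{for all }t.
\]
\end{lemma}
\begin{proof}
Condition on the $w_i$, on $\bar v$, and on the independent randomness. By rotation invariance, $v'=v-\bar v$ is uniform on a sphere of radius at most one in the orthogonal complement of the $w_i$. Project the $y_t$ onto this complement and apply Gram--Schmidt, adding a new unit vector whenever a projection is dependent on the earlier ones. This gives orthonormal $e_1,\dots,e_J$, where $e_t$ is determined by $\ip{v'}{e_1},\dots,\ip{v'}{e_{t-1}}$.

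Given these numbers, the remaining part of $v'$ is again uniform on a sphere. By induction, $(\ip{v'}{e_t})_{t\le J}$ has the law of the first $J$ coordinates of $v'$ in a fixed basis. Take $Z=\sum_t\ip{v'}{e_t}^2$. Every $y_t$ lies in the span of the $w_i$ and $e_1,\dots,e_J$, which gives the inequality.
\end{proof}

\section{Proof of Theorem~\ref{t:two-low}}\label{app:two-low}
It suffices to prove each of the three terms of \eqref{eq:rate} separately. We start with the third.

\emph{The function.}
Let $N=R+1$ and $n=\lceil6\log(4MR)\rceil$. Split $x$ into blocks $x_{ij}\in\R^m$, with \emph{level} $i\le N$ and $j\le2n$. Draw independent uniform unit vectors $v_{ij}\in\R^m$, and put $u_{ij}=\ip{v_{ij}}{x_{ij}}$, so that $\norm u\le\norm x$.

A \emph{vertex of level $i$} is a vector equal to $1/\sqrt n$ on $n$ indices of level $i$ and zero elsewhere. Let $\Pi$ be the convex hull of all vertices, and set $b_{ij}=4i/\sqrt n$. Define
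\[
 P(x)=\max_{\pi\in\Pi}\big\{\ip\pi{u-b}-\tfrac12\norm\pi^2\big\}.
\]
The maximizer $\pi(x)$ is the projection of $u-b$ onto $\Pi$, and $\nabla P=(\pi_{ij}v_{ij})_{ij}$. Thus $P$ is convex, $1$-Lipschitz and $1$-smooth, and $P(x)\le\norm x$. With $D=8N\sqrt{2N}$, let
\[
 W(x)=2\sqrt{1+\norm x^2}-4D,\qquad F=W+h(P-W).
\]
The map $(a,a')\mapsto a'+h(a-a')$ is convex and nondecreasing in both arguments. Hence $F$ is convex, and $0\le F-\max\{P,W\}\le\frac14$. Writing $\chi=h'(P-W)$,
\[
 \nabla F=(1-\chi)\nabla W+(\alpha_{ij}v_{ij})_{ij},\qquad\alpha=\chi\pi.
\]
Since $W$ is $2$-Lipschitz and $2$-smooth, $\chi$ is $\frac32$-Lipschitz and $F$ is $7$-smooth. Moreover, $\norm\alpha\le1$ and $\norm{\alpha(x)-\alpha(y)}\le\frac52\min\{1,\norm{x-y}\}$.

The point $x^\circ_{ij}=-8Nv_{ij}/\sqrt n$ has norm $D$. Both $P(x^\circ)$ and $W(x^\circ)$ are at most $-8N-4$, so $F^*\le-8N$. If $\norm x\ge5D$, then $W-P\ge1$, so $\chi=0$ and $F=W>0$. Thus $F$ has a minimizer of norm at most $5D$.

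\emph{The oracle.}
A sample is an array of independent Bernoulli variables $\xi_{ij}$ with mean $p=1/(4K)$. Set
\[
 g(x,\xi)=(1-\chi)\nabla W+(\xi_{ij}\alpha_{ij}v_{ij}/p)_{ij}.
\]
This oracle is unbiased, and
\begin{equation}
 \E\norm{\zeta(x,\xi)}^2\le4K,\qquad
 \E\norm{\zeta(x,\xi)-\zeta(y,\xi)}^2\le25K\min\{1,\norm{x-y}\}^2.
 \label{eq:noise}
\end{equation}

\emph{Later levels are invisible.}
Call $(i,j)$ \emph{small} at $x$ if $|u_{ij}|\le\norm x/(5D\sqrt n)$. Suppose that at least $n$ indices of level $r$, and all indices of higher levels, are small. We claim that
\begin{equation}
 \alpha_{ij}(x)=0\ \text{ for all }i>r,\qquad F(x)\ge-4r-2.
 \label{eq:hidden}
\end{equation}
This is clear if $\norm x\ge5D$. Otherwise, small indices satisfy $|u_{ij}|\le1/\sqrt n$. Let $\pi'$ be a vertex supported on small indices of level $r$. Testing with $\pi'$ gives $P(x)\ge-4r-\frac32$.

By optimality, $\pi=\pi(x)$ maximizes the linear form $\ip\cdot{u-b-\pi}$ over $\Pi$. So does every vertex that has positive weight in a representation of $\pi$. The form is at least $-4r-2$ at $\pi'$. At a vertex of level $i>r$ it is at most $1-4i\le-4r-3$, because $\pi\ge0$. Such vertices have zero weight, which proves \eqref{eq:hidden}.

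\emph{A truncated run.}
Run the algorithm with modified replies, in which the terms $\xi_{ij}\alpha_{ij}v_{ij}/p$ with $i>r$ are deleted in round $r$. Regard the output as the only query of round $N$. We consider two bad events in this run.

First, fix a machine and a round $r\le R$. The level-$r$ bits of the samples do not affect earlier rounds. Whenever the machine names a sample that it has not yet used in this round, these bits are therefore independent of what it has seen. The number of ones among the level-$r$ bits of its samples is dominated by a binomial variable with mean $2nKp=n/2$. By Chernoff's bound, it exceeds $n$ with probability at most $e^{-n/6}$. The probability that this happens for some machine and round is at most $1/4$.

Second, fix $(i,j)$ and a machine. List all queries of the rounds before $i$. Append the machine's queries of round $i$, up to and including the first one whose sample has $\xi_{ij}=1$. Each listed query depends on $v_{ij}$ only through the values $u_{ij}$ at earlier listed queries. By Lemma~\ref{l:dir} with $k=0$ and Markov's inequality, $(i,j)$ is small at every listed query, except with probability $25D^2n(MKR+1)/m$. Choose $m$ so large that the total over all $2nNM$ lists is at most $1/4$.

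With probability at least $1/2$, neither bad event occurs. Every query of round $r$ then satisfies the hypothesis of \eqref{eq:hidden}. All deleted terms are zero, so the truncated run equals the true run. At the output, \eqref{eq:hidden} with $r=N$ gives $F(\widehat x)-F^*\ge4N-2\ge3N$. Hence some fixed choice of the $v_{ij}$ has expected error at least $3N/2$.

\emph{Scaling.}
Use the objective $G\gamma F(x/\gamma)$ and the oracle $Gg(x/\gamma,\xi)$, where
\[
 \gamma=\frac B{5D},\qquad G=\min\Big\{\frac{L\gamma}7,\frac{\omega(\gamma)}{5\sqrt K}\Big\}.
\]
Assumption~\ref{a:f} holds by construction. Assumptions~\ref{a:g} and~\ref{a:w} follow from \eqref{eq:noise}, \eqref{eq:mod}, and $\omega\le2\sigma$. The ratio $\gamma/r_*$ lies between a universal constant and one, so $\omega(\gamma)\ge c_0\omega(r_*)$. The error is at least
\[
 \tfrac32NG\gamma\ge c_0\min\Big\{\frac{LB^2}{R^2},\frac{B\omega(r_*)}{\sqrt{KR}}\Big\}.
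\]

\emph{The first term.}
Use exact gradients, so $p=1$, and allow communication after every call. There are now $KR$ rounds with one call each, so take $N=KR+1$. A machine's only query in round $i$ is on its list for every $(i,j)$, and the first bad event is not needed. The same proof with $G=L\gamma/7$ gives the bound $c_0LB^2/(KR)^2$.

\emph{The second term.}
On $\R$, let $F_\pm(x)=\frac\mu2(x\mp B)^2$ with $\mu=\min\{L,\sigma/(2B\sqrt{MKR})\}$, and use additive noise $\mathcal N(0,\sigma^2)$. However often it is queried, a sample reveals only one draw from $\mathcal N(\mp\mu B,\sigma^2)$. The laws of $MKR$ such draws have relative entropy at most $1/2$, hence total variation distance at most $1/2$. For one of the two instances, the output misses the correct sign with probability at least $1/4$. Its error is at least $\mu B^2/8$.

Padding with unused coordinates places the three families in one dimension.\qed

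\section{Proof of Theorem~\ref{t:one-up}}
If $\lambda>L$, then $LB^2/R^2\le4\ell\sigma B/(\sqrt KR)$, and the minibatch guarantee quoted in Appendix~\ref{app:two-up} implies \eqref{eq:one-up}. The last claim of the theorem follows from \eqref{eq:one-up} by choosing the best of three methods, as in that appendix.

Assume from now on that $\lambda\le L$. Put $\kappa=(KR)^{-2}\le1/16$ and $\delta=\eta\sigma^2/R$. The condition on $K$ gives $\eta L\le1/R$. Therefore
\begin{equation}
 \eta(L+\lambda)\le1,\qquad \tfrac12(L+\lambda)\eta^2\sigma^2\le\delta,\qquad
 q^k\le\kappa\ \text{ and }\ \lambda_k\le2\lambda\ \text{ for }k>K/2.
 \label{eq:par}
\end{equation}

For a probability density $\mu$ with finite second moment, let $\cH(\mu)=\int\mu\log\mu$ and $\cG_c(\mu)=\int V_c\,d\mu+\tau\cH(\mu)$. Let $\pi_c\propto e^{-V_c/\tau}$, with mean $m_c$. Then $\cG_c(\mu)-\Phi(c)=\tau\,\mathrm{KL}(\mu\|\pi_c)\ge0$. With $G^\circ=\lambda(c-m_c)$, it follows that
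\begin{equation}
 \Phi(w)\le\cG_w(\pi_c)=\Phi(c)+\ip{G^\circ}{w-c}+\tfrac\lambda2\norm{w-c}^2\quad\text{for all }w.
 \label{eq:upper}
\end{equation}

We use one known fact, the evolution variational inequality for the heat flow (\citealp{ags}; see also \citealp{dmm}). Let $W_2$ be the quadratic Wasserstein distance. If $\mu,\nu$ have finite second moments, $\cH(\nu)<\infty$, and $\mu^t=\mu*\mathcal N(0,2tI)$ with $t>0$, then
\begin{equation}
 2t\big(\cH(\mu^t)-\cH(\nu)\big)\le W_2^2(\mu,\nu)-W_2^2(\mu^t,\nu).
 \label{eq:evi}
\end{equation}

\begin{lemma}\label{l:report}
The report of a local run from $c$ has variance at most $16\sigma^2/K$. With $\varepsilon=2\kappa\norm{G^\circ}^2/\lambda+3\delta$, its mean $G$ satisfies
\begin{equation}
 \Phi(c)-\Phi(w)\le\ip G{c-w}+\varepsilon\ \text{ for all }w,\qquad
 \norm{G-G^\circ}^2\le2\lambda\varepsilon.
 \label{eq:report}
\end{equation}
\end{lemma}
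\begin{proof}
Write $V=V_c$ and $x^+=x-\eta\nabla V(x)$. The function $V$ is $\lambda$-strongly convex and $\eta^{-1}$-smooth, so $x\mapsto x^+$ is $q$-Lipschitz. Combining $V(x^+)\le V(x)-\frac\eta2\norm{\nabla V(x)}^2$ with strong convexity gives
\begin{equation}
 2\eta\big(V(x^+)-V(y)\big)\le q\norm{x-y}^2-\norm{x^+-y}^2\quad\text{for all }x,y.
 \label{eq:point}
\end{equation}

\emph{Variance.}
Replacing $\xi_j$ by an independent copy $\xi_j'$ moves $x_k$ by at most $\eta q^{k-j}\norm{\xi_j-\xi_j'}$ for $k\ge j$. Since $\eta/(1-q)=1/\lambda$, it moves the report by at most $4\norm{\xi_j-\xi_j'}/K$. The Efron--Stein inequality bounds the variance by $\frac12K\cdot32\sigma^2/K^2$.

\emph{One step in Wasserstein space.}
Fix $w$ and put $\nu=\pi_w$. Let $\mu_k$ be the law of $x_k$, and write $D_k=W_2^2(\mu_k,\nu)$. Let $\mu'$ be the law of $x_{k-1}^+$. Integrating \eqref{eq:point} over an optimal coupling of $\mu_{k-1}$ and $\nu$ gives
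\[
 2\eta\Big(\int V\,d\mu'-\int V\,d\nu\Big)\le qD_{k-1}-W_2^2(\mu',\nu).
\]
We have $\mu_k=\mu'*\mathcal N(0,2\eta\tau I)$. By smoothness and \eqref{eq:par}, $\int V\,d\mu_k\le\int V\,d\mu'+\delta$. Add \eqref{eq:evi} with $t=\eta\tau$, and use $\cG_c(\mu_k)\ge\Phi(c)$:
\[
 2\eta\big(\Phi(c)-\cG_c(\nu)-\delta\big)\le qD_{k-1}-D_k.
\]
Summing with geometric weights yields
\begin{equation}
 \Phi(c)-\cG_c(\nu)\le\delta+\tfrac{\lambda_k}2(q^kD_0-D_k).
 \label{eq:sum}
\end{equation}

\emph{Passing to means.}
Let $p$ minimize $V_w$. Integration by parts gives $\int\ip{\nabla V_w(x)}{x-p}\,d\nu=\tau d$. By strong convexity, the variance of $\nu$ is at most $\tau d/\lambda$. Therefore
\begin{gather*}
 D_0\le\norm{m_w-c}^2+\tau d/\lambda,\qquad D_k\ge\norm{m_w-\E x_k}^2,\\
 \cG_c(\nu)=\Phi(w)+\tfrac\lambda2\big(\norm{m_w-c}^2-\norm{m_w-w}^2\big).
\end{gather*}
Let $k>K/2$ and $G_k=\lambda_k(c-\E x_k)$. We have $\lambda+\lambda_kq^k=\lambda_k$ and $\lambda_kq^k\tau d/(2\lambda)\le\delta$. Substitution in \eqref{eq:sum} gives
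\begin{align*}
 \Phi(c)-\Phi(w)
 &\le\tfrac{\lambda_k}2\big(\norm{m_w-c}^2-\norm{m_w-\E x_k}^2\big)-\tfrac\lambda2\norm{m_w-w}^2+2\delta\\
 &=\ip{G_k}{c-w}-\frac{\norm{G_k}^2}{2\lambda_k}+\ip{G_k}{w-m_w}-\tfrac\lambda2\norm{m_w-w}^2+2\delta\\
 &\le\ip{G_k}{c-w}+\varepsilon_k,\qquad \varepsilon_k:=\frac{\kappa\norm{G_k}^2}{2\lambda}+2\delta.
\end{align*}
The last line uses Young's inequality and $1/\lambda-1/\lambda_k=q^k/\lambda$.

This bound holds for every $w$. Combining it with \eqref{eq:upper} at $w=c+(G_k-G^\circ)/\lambda$ gives $\norm{G_k-G^\circ}^2\le2\lambda\varepsilon_k$. Hence $\norm{G_k}^2\le2\norm{G^\circ}^2+\frac18\norm{G_k}^2+8\lambda\delta$, so $\norm{G_k}^2\le4\norm{G^\circ}^2+16\lambda\delta$ and $\varepsilon_k\le\varepsilon$. Thus every $G_k$ satisfies \eqref{eq:report}, and so does their average $G$.
\end{proof}

\emph{The outer iteration.}
Condition on the rounds before $s$. Let $G,G^\circ,\varepsilon$ refer to the center $c_s$, and put $v=16\sigma^2/(MK)$, so that $\E\norm{\widehat G_s}^2\le\norm G^2+v$. By \eqref{eq:report}, $2\ip{G^\circ}G\ge\norm{G^\circ}^2+\norm G^2-2\lambda\varepsilon$. Together with \eqref{eq:upper} and $\beta\ge2\lambda$, this gives
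\[
 \E\Phi(y_s)\le\Phi(c_s)-\frac{\norm{G^\circ}^2}{2\beta}-\frac{\norm G^2}{4\beta}+\frac\varepsilon2+\frac v{4\beta}.
\]
Applying \eqref{eq:report} at $y_{s-1}$ and $x^*$, with weights $A_{s-1}$ and $s$, gives
\[
 A_s\Phi(c_s)\le A_{s-1}\Phi(y_{s-1})+s\Phi(x^*)+s\ip G{z_{s-1}-x^*}+A_s\varepsilon.
\]
The update of $z_s$ and $s^2\le2A_s$ give
\[
 s\ip G{z_{s-1}-x^*}\le2\beta\big(\norm{z_{s-1}-x^*}^2-\E\norm{z_s-x^*}^2\big)+\frac{A_s}{4\beta}\big(\norm G^2+v\big).
\]
When the three bounds are combined, $\norm G^2$ cancels. The potential $A_s(\Phi(y_s)-\Phi(x^*))+2\beta\norm{z_s-x^*}^2$ grows in expectation by at most
\[
 A_s\Big(\frac32\varepsilon-\frac{\norm{G^\circ}^2}{2\beta}+\frac v{2\beta}\Big)
 \le A_s\Big(5\delta+\frac v{2\beta}\Big).
\]
Here we used $6\kappa\beta\le\lambda$, which follows from $\beta\le\lambda(2+\sqrt R/4)$, $\kappa\le1/(4R^2)$, and $R\ge2$. Summing over $s<R$ and using $A_{R-1}\ge R^2/4$,
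\begin{equation}
 \E\Phi(y_{R-1})-\Phi(x^*)\le\frac{8\beta B^2}{R^2}+5\eta\sigma^2+\frac{Rv}{2\beta}
 \le\frac{69\,\ell\sigma B}{\sqrt KR}+\frac{16\,\sigma B}{\sqrt{MKR}}.
 \label{eq:phi}
\end{equation}

\emph{Transfer to $F$.}
Let $F_\lambda(c)=\min V_c$, so that $F_\lambda(x^*)=F^*$. Compare $V_c$ with the quadratics of curvature $\lambda$ and $L+\lambda$ centered at its minimizer. This gives
\[
 \frac{\tau d}2\log\frac\lambda{2\pi\tau}\le\Phi(c)-F_\lambda(c)\le\frac{\tau d}2\log\frac{L+\lambda}{2\pi\tau}.
\]
Since $(L+\lambda)/\lambda\le1/(\eta\lambda)\le K$, we obtain
\begin{equation}
 F_\lambda(c)-F^*\le\Phi(c)-\Phi(x^*)+\ell\eta\sigma^2/4.
 \label{eq:env}
\end{equation}
For the last round, condition on $c=y_{R-1}$, and let $p$ minimize $V_c$. Inequality \eqref{eq:point} with $y=p$ gives
\[
 2\eta\big(\E V_c(x_k)-F_\lambda(c)-\delta\big)\le q\,\E\norm{x_{k-1}-p}^2-\E\norm{x_k-p}^2+\eta^2\sigma^2.
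\]
Sum with weights $q^{K-k}$, and use convexity and $F\le V_c$:
\[
 \E F(\widehat x)\le F_\lambda(c)+\eta\sigma^2+\tfrac12\lambda_Kq^K\norm{c-p}^2.
\]
The last term is at most $\frac\lambda2\norm{c-p}^2\le F_\lambda(c)-F^*$. Hence $\E F(\widehat x)-F^*\le2(F_\lambda(c)-F^*)+\eta\sigma^2$. Since $\eta\sigma^2=\sigma B/(\sqrt KR)$, inequalities \eqref{eq:phi} and \eqref{eq:env} prove \eqref{eq:one-up}.\qed

\section{Proof of Theorem~\ref{t:one-low}}
We use the family of instances that corresponds to the largest term of \eqref{eq:rate}. The first two terms follow from Appendix~\ref{app:two-low}: exact gradients can simulate Gaussian replies, and the one-dimensional instances already satisfy Assumption~\ref{a:gauss}. It remains to prove the third.

\emph{The penalty.}
Let $N=R+1$ and $\epsilon=1/(8N)$. Split $x$ into blocks $x_1,\dots,x_N\in\R^m$. Draw independent uniform unit vectors $v_i\in\R^m$, put $u_i=\ip{v_i}{x_i}$, and define
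\[
 J_i(x_i)=\max\big\{\ip y{x_i}-\tfrac12\norm y^2:\ \norm y\le1,\ |\ip y{v_i}|\le\epsilon\big\}.
\]
This function is convex, $1$-Lipschitz and $1$-smooth, and $J_i(tv_i)\le\epsilon t$ for $t\ge0$. Its gradient is the projection of $x_i$ onto the constraint set. By symmetry, it can be written as $a_iv_i+b_ix_i$, with coefficients that depend only on $(u_i,\norm{x_i})$. We record two properties.
\begin{itemize}
\item[(i)] If $|u_i|\le\epsilon\norm{x_i}$, the projection is $x_i/\max\{1,\norm{x_i}\}$, and we take $a_i=0$.
\item[(ii)] If $|u_i|\le\frac12\norm{x_i}$, then $|a_i|\le2$, since the part of the gradient orthogonal to $x_i$ has norm at most one. Also $J_i(x_i)\ge\norm{x_i-u_iv_i}-\frac12\ge u_i-\frac12$.
\end{itemize}

\emph{The function.}
With $D=16N^{3/2}$, let
\begin{align*}
 \varphi_i(x)&=2+J_i(x_i)-u_i+u_{i+1}+\epsilon\sqrt{1+\norm{x_{i+1}}^2},\\
 F(x)&=\sum_{i=1}^{N-1}h(\varphi_i(x))+J_N(x_N)-u_N+\tfrac12(\norm x-D)_+^2.
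\end{align*}
Each $\varphi_i$ is convex, $\sqrt8$-Lipschitz and $1$-smooth. Thus $h\circ\varphi_i$ is convex and $5$-smooth, and it involves two adjacent blocks. Separating even and odd $i$ shows that $F$ is convex and $12$-smooth. Without its last term, $F$ is $4\sqrt N$-Lipschitz. It therefore has a minimizer of norm at most $D+4\sqrt N\le20N^{3/2}$.

At $x_i^\circ=8(2N-i)v_i$, we have $\norm{x^\circ}\le D$ and $\varphi_i\le-2+\epsilon\le-1$. Hence $F^*\le1-8N$. By (ii),
\begin{equation}
 |u_N|\le\tfrac12\norm{x_N}\quad\Longrightarrow\quad F(x)-F^*\ge6N.
 \label{eq:gap}
\end{equation}

\emph{Later blocks are invisible.}
Put $\chi_i=h'(\varphi_i)$, with $\chi_0=0$ and $\ch\!i_N=1$. Block $i$ of $\nabla F$ equals $\alpha_iv_i+\beta_ix_i$, where
\[
 \alpha_i=\chi_i(a_i-1)+\chi_{i-1},
\]
and all coefficients depend only on the numbers $(u_j,\norm{x_j})_{j\le N}$. Suppose that
\begin{equation}
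 |u_r|\le\tfrac12\norm{x_r},\qquad |u_i|\le\epsilon\norm{x_i}\quad\text{for all }i>r.
 \label{eq:good}
\end{equation}
Then $\varphi_i\ge\frac32$ for $r\le i<N$, so $\chi_i=1$ for all $i\ge r$. By (i) and (ii), $\alpha_i=0$ for $i>r$ and $|\alpha_r|\le3$.

\emph{A truncated run.}
Let the noise in each block be $\mathcal N(0,\varsigma^2I/m)$, with $\varsigma^2\ge36K$. In round $r$, modify the replies by setting $\alpha_i=0$ for $i>r$ and clipping $\alpha_r$ to $[-3,3]$. Regard the output as the only query of round $N$. We show that, with probability tending to one as $m\to\infty$, every query of every round $r$ satisfies \eqref{eq:good}.

Replies before round $i$ depend on $v_i$ only through the values $u_i$. Lemma~\ref{l:dir} with $k=0$ gives the second part of \eqref{eq:good}.

For the first part, fix a round $r$ and a machine. Take independent $\nu_k,\nu_k'\sim\mathcal N(0,\varsigma^2I/m)$, and put $w_k=v_r+\nu_k/3$ for $k\le K$. We can generate block $r$ of the machine's $k$th reply as
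\[
 \alpha_rw_k+\beta_rx_r+\sqrt{1-\alpha_r^2/9}\;\nu_k'.
\]
This has the correct conditional law, because the coefficients at that query do not depend on $\nu_k,\nu_k'$. The queries of earlier rounds, followed by those of this machine, now satisfy the hypothesis of Lemma~\ref{l:dir}.

As $m\to\infty$, we have $\ip{v_r}{w_k}\to1$, and the Gram matrix of the $w_k$ tends to $\mathbf1\mathbf1^\top+(\varsigma^2/9)I$, both in probability. The projection in the lemma therefore satisfies
\[
 \norm{\bar v}^2\to\frac K{K+\varsigma^2/9}\le\frac15,
\]
while $Z\to0$ in probability. This gives the first part of \eqref{eq:good}. The number of machines and rounds does not depend on $m$, so a union bound applies. All of these estimates are uniform over algorithms.

Fix $m$ so that \eqref{eq:good} holds at all queries with probability at least $1/2$. On this event no reply is changed, and the truncated run equals the true run. By \eqref{eq:gap}, some fixed choice of the $v_i$ has expected error at least $3N$.

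\emph{Scaling.}
Use the objective $G\gamma F(x/\gamma)$ in dimension $d=Nm$, where
\[
 \gamma=\frac B{20N^{3/2}},\qquad G=\min\Big\{\frac{L\gamma}{12},\frac\sigma{6\sqrt{KN}}\Big\}.
\]
It satisfies Assumption~\ref{a:f}. The noise of Assumption~\ref{a:gauss} corresponds to $\varsigma^2=\sigma^2/(NG^2)\ge36K$. The error is at least
\[
 3NG\gamma\ge c_0\min\Big\{\frac{LB^2}{R^2},\frac{\sigma B}{\sqrt KR}\Big\}.
\]
This is the third term of \eqref{eq:rate}.\qed

\end{document}
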